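# How Tight Are SDP Relaxations of Graph Cut Transduction under Random Labels?

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Bie and Cristianini (2006) introduced a semi-definite programming (SDP) relaxation of the label-constrained normalized cut, and plotted its value against the fraction of labeled points. We ask how bad this plot can be, when the graph and the classes are arbitrary and each label is revealed independently with probability $p$.

For the cut cost, we show that the worst graph is a path. For $p\le 1/2$, the expected SDP value is at least $\gamma(p)$ times the expected minimum cut, where $\gamma(p)\sim\pi^2p/4$ is explicit and best possible. The same constant is exact for the normalized cut on bounded degree graphs with well-separated classes. For the normalized cut on arbitrary weighted graphs, we bound the gap in terms of $p$ and the labeled volumes alone, and show that the spectral relaxation admits no such bound. Finally, the path is extremal for every convex edge penalty and every $p$. In particular, the expected energy of label propagation is at least $p$ times the expected minimum cut.

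**Keywords:** transduction, normalized cut, semi-definite programming, integrality gap, minimum cost flow, label propagation

## 1. Introduction

Consider $n$ data points with symmetric affinities $w_{ij}\ge0$ that form a connected graph. The points belong to two classes $\mathcal P$ and $\mathcal N$, with labels $y_i=1$ and $y_i=-1$. No relation between the classes and the affinities is assumed.

**Graph cut transduction** The labels are given on a set $R$, and one looks for a cheap cut that respects them. The normalized cut (NCut) cost of Shi and Malik (2000) is hard to minimize, so it is usually relaxed. Figure 2 of De Bie and Cristianini (2006) compares a spectral and an SDP relaxation on text data, averaged over random training sets. The SDP gives a markedly better lower bound.

**Random labels** We study the worst case of that experiment. An adversary chooses the graph and the classes. Each point then enters $R$ independently with probability $p\in(0,1)$, and we write $q=1-p$. How far can the relaxed minimum fall below the best cut that respects the revealed labels? The answer involves the function

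$$\gamma(p)=p^2\sum_{\ell\ge1}\ell^2q^{\ell-1}\sin^2\frac{\pi}{2\ell}=\frac{\pi^2}{4}p-O(p^2).\tag{1}$$

### 1.1 Known Guarantees for Cut Relaxations

The standard guarantees depend on the size or the expansion of the graph. Without labels, the spectral relaxation can lose a factor of order $n$ (Guattery and Miller, 1998). An SDP with triangle inequalities loses $O(\sqrt{\log n})$ (Arora et al., 2009). For constrained clustering, Cucuringu et al. (2016) prove a generalized Cheeger inequality, in which the loss is of the order of the inverse conductance.

For the plain cut cost, the transduction problem can be solved exactly (Blum and Chawla, 2001), and label propagation (Zhu et al., 2003) is its quadratic relaxation. Their ratio is bounded by the average length of an electrical flow. For a flow between the ends of a random edge of an unweighted graph, Schild et al. (2018) bounded this length by $O(\log^2n)$, and Gurel-Gurevich et al. (2026) improved this to $O(\log n)$.

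Randomly revealed labels have been used to improve max-cut algorithms (Cohen-Addad et al., 2024), but we know of no work on their effect on the relaxations above. One bound is immediate: edges with two labeled ends are paid in full, so the expected relaxed cut is at least $p^2$ times the expected minimum cut. We show that the right order is $p$, and determine the constants.

### 1.2 Paper Outline

Our subject is the tightness of the relaxations, and we make no claims about prediction error.

- Section 2 states the relaxations and bounds the SDP from below by flows.
- Section 3 presents the main tool, the *toll lemma*. It yields a comparison of every graph with the path (Theorem 4) and the sharp constant for the SDP (Theorem 5).
- Section 4 treats the normalized cut (Theorems 6 and 9).
- Section 5 gives the sharp constant for every convex penalty (Theorem 11).

## 2. Relaxations of the Transductive Graph Cut Problem

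Table 1 collects the notation. The $v_i$ may be scalars or vectors.

| Symbol | Definition |
|---|---|
| $d_i,\ s,\ \mu_i$ | $\sum_jw_{ij},\ \ \sum_id_i,\ \ d_i/s$ |
| $S,\ T$ | $R\cap\mathcal P,\ \ R\cap\mathcal N$ |
| $\nu$ | $\mu(S)\mu(T)$ |
| $\mathrm{cut}$ | total weight between $\mathcal P$ and $\mathcal N$ |
| $\mathcal E(v)$ | $\sum_{i<j}w_{ij}\lVert v_i-v_j\rVert^2$ |
| $\mathrm{TV}(v)$ | $\sum_{i<j}w_{ij}\lVert v_i-v_j\rVert$ |
| $\bar v,\ \mathrm{Var}(v)$ | $\sum_i\mu_iv_i,\ \ \sum_i\mu_i\lVert v_i-\bar v\rVert^2=\sum_{i<j}\mu_i\mu_j\lVert v_i-v_j\rVert^2$ |
| $(\mathcal Lv)_i$ | $\sum_jw_{ij}(v_i-v_j)$ |

Table 1: Notation.

Let $z$ range over $\{-1,1\}^n$ with $z_i=y_i$ on $R$. Fix a unit vector $e\in\mathbb R^n$, and let $v$ range over families of unit vectors with $v_i=y_ie$ on $R$. The transductive NCut problem and its relaxation are

$$\mathrm{OPT}=\min_z\frac{\mathcal E(z)}{s\,\mathrm{Var}(z)},\qquad \mathrm{SDP}=\min_v\frac{\mathcal E(v)}{s\,\mathrm{Var}(v)}.$$

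The second is the program $\mathbf P^{\mathbf{trans}}_{\mathbf{SDP}}$ of De Bie and Cristianini, whose label matrix is the Gram matrix of $v$ divided by $\mathrm{Var}(v)$. If $\nu=0$, we set both values to zero. We first study the numerators,

$$M=\tfrac14\min_z\mathcal E(z),\qquad C_{\rm sdp}=\tfrac14\min_v\mathcal E(v).$$

Thus $M$ is the minimum cut between $S$ and $T$. We write $m=\mathbb EM$.

Randomness will enter mainly through the standard leave-one-out identity. For each point $i$ and each function $I$ of the training set,

$$p\,\mathbb E\big[1_{i\notin R}\,I(R\cup\{i\})\big]=q\,\mathbb E\big[1_{i\in R}\,I(R)\big].\tag{2}$$

### 2.1 The Path

Take an unweighted path whose left half is $\mathcal P$. As $n\to\infty$, we have $m\to1$, and the distance from $S$ to $T$ converges in law to

$$L=1+Y+Y',\qquad \mathbb P(L=\ell)=\ell p^2q^{\ell-1}.$$

Here $Y,Y'$ are independent copies of a variable with $\mathbb P(Y=j)=pq^j$ for $j\ge0$. If the distance is $\ell$, spacing the vectors equally along a half circle gives

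$$C_{\rm sdp}\le g(\ell):=\ell\sin^2\frac{\pi}{2\ell}.$$

Hence $\limsup\mathbb EC_{\rm sdp}/m\le\mathbb Eg(L)=\gamma(p)$. Our aim is to show that no graph is worse.

### 2.2 A Dual Description by Flows

Replace each edge by two opposite arcs, each of capacity $w_{ij}$. A *route* $r$ is a simple directed path from $S$ to $T$ with unlabeled interior, and $|r|$ is its number of arcs. A *flow* assigns weights $\phi_r\ge0$ to routes, subject to the capacities.

Given a price $k\ge0$ and *tolls* $c_{ij}\ge0$ on the arcs, let $c(r)$ be the total toll on $r$. Duality for minimum cost flows (Ford and Fulkerson, 1962) states that

$$F(k,c):=\max_\phi\sum_r\phi_r\big(k-c(r)\big)=\min_f\sum_{(i,j)}w_{ij}(f_j-f_i-c_{ij})_+.\tag{3}$$

The minimum is over *admissible* potentials: $f\in[0,k]^n$ with $f=0$ on $S$ and $f=k$ on $T$. We need a standard consequence of integrality.

**Lemma 1** *Let $k$ and $c$ be integral, and let $X$ be a set of arcs entering $T$. Then $\theta\mapsto F(k,c+\theta1_X)$ is affine on $[0,1]$.*

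**Proof** The function is convex, being a maximum of affine functions. For the reverse inequality, take an optimal $f$ for $\theta$, and let $\xi$ be uniform on $[0,1)$. Replace each $f_i$ by $\lfloor f_i+\xi\rfloor$, and $k-\theta$ by $\lfloor k-\theta+\xi\rfloor$. The potential stays admissible, and $\theta$ becomes $1$ with probability $\theta$ and $0$ otherwise. Each argument of $(\cdot)_+$ in (3) keeps its mean and never takes the opposite sign. So the expected objective is unchanged. ■

For $x\ge0$, define

$$\Phi(x)=\max_\phi\sum_r\phi_r(x+1-|r|).$$

This is the value of a maximal dynamic flow in the sense of Ford and Fulkerson. It is convex, vanishes at $0$, and eventually has slope $M$. By Lemma 1 it is affine between consecutive integers. Therefore

$$\Phi(x)=\sum_{\ell\ge1}a_\ell(x+1-\ell)_+,\qquad a_\ell\ge0,\qquad\sum_\ell a_\ell=M.\tag{4}$$

One may think of $a_\ell$ as the part of the maximum flow that has marginal length $\ell$.

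Arcs from $S$ to $T$ have total capacity $a_1$, and lie on no longer route. Consequently, for $x\ge0$,

$$\max_\phi\sum_r\phi_r\big(x-(|r|-2)_+\big)=\Phi(x+1)-a_1=\sum_\ell a_\ell\big(x-(\ell-2)_+\big)_+.\tag{5}$$

### 2.3 A Lower Bound on the SDP

**Proposition 2** *For every training set, $C_{\rm sdp}\ge\sum_\ell a_\ell\,g(\ell)$. Moreover, $g$ is convex on $\{2,3,\dots\}$.*

**Proof** Let $\pi f_i$ be the angle between $v_i$ and $e$, and put $\sigma(t)=\sin^2(\pi t/2)$. The triangle inequality for angles gives $\frac14\|v_i-v_j\|^2\ge\sigma(|f_i-f_j|)$. On $[0,1]$ we have

$$\sigma(t)=\int_0^{1/2}\chi_u(t)\,\sigma''(u)\,du,\qquad\chi_u(t)=\min\{(t-u)_+,\,1-2u\}.$$

Indeed, both sides vanish at $0$, and the right side has derivative $\sigma'(\min\{t,1-t\})=\sigma'(t)$. Note that $\sigma''\ge0$ on $[0,1/2]$.

Along a route $r$, the potential $f$ goes from $0$ to $1$. So the terms $\chi_u(f_j-f_i)$ on $r$ sum to at least $1-2u$ if one of them is truncated, and to at least $1-u|r|$ otherwise. Each edge has a nonzero term in at most one direction. Summing over a flow, and applying (5) with $x=1/u-2$, we obtain

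$$\sum_{i<j}w_{ij}\chi_u(|f_i-f_j|)\ge\sum_\ell a_\ell\big(1-u\max\{\ell,2\}\big)_+.$$

Taylor's formula and $g(1)=g(2)=1$ give

$$\int_0^{1/2}\big(1-u\max\{\ell,2\}\big)_+\sigma''(u)\,du=g(\ell).$$

Both claims follow. ■

## 3. The Toll Lemma

We now show that random labels keep the weights $a_\ell$ concentrated on small $\ell$. Suppose some arcs carry a unit toll, which is waived when the arc enters a labeled point. The next lemma says that this is worth at least as much as waiving *all* these tolls together with probability $p$.

**Lemma 3 (Toll lemma)** *Fix $S\subseteq\mathcal P$, an integer $k\ge1$, integer tolls $b\ge0$, and a set $X$ of arcs with heads in $\mathcal N$. Let $X_T$ consist of the arcs of $X$ that enter $T$, and put*

$$F_0=F(k,b),\qquad F_1=F(k,b+1_{X\setminus X_T}),\qquad F_2=F(k,b+1_X).$$

*Then, with expectations over $T$,*

$$\mathbb EF_1\ge p\,\mathbb EF_0+q\,\mathbb EF_2.$$

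The proof is in Appendix A. It introduces the tolls one point at a time, always at a point of lowest potential. The loss at that point is at most the flow it would absorb if it were labeled, and (2) then applies.

Reversing all arcs gives a mirror version. There $T$ is fixed, the arcs of $X$ have tails in $\mathcal P$, and the toll is waived on arcs leaving $S$.

### 3.1 Comparing Every Graph with the Path

Define the surplus over the path by

$$\delta(x)=\mathbb E\Phi(x)-m\,\mathbb E(x+1-L)_+.$$

Put $\Delta=\mathrm{cut}-m\ge0$. Since $\mathbb Ea_1=p^2\,\mathrm{cut}$, we have $\delta(1)=p^2\Delta$.

**Theorem 4** *For every graph, every pair of classes and every integer $k\ge1$,*

$$\delta(k+1)\ge\tfrac12\delta(1)+q\,\delta(k).\tag{6}$$

*In particular, $\delta(x)\ge0$ for all real $x\ge0$. If $p\le1/2$, then $\delta(k)\ge\delta(1)$ for all $k\ge1$.*

**Proof** Let $\Psi(k)$ be the expectation of (3) when a route pays one for each interior point in $\mathcal N$. Let $\Omega(k)$ be its expectation when a route pays one for each arc with tail in $\mathcal N$ and head outside $T$. We apply Lemma 3 three times, each time averaging over the labels held fixed.

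First, take $b=0$ and let $X$ contain all arcs with head in $\mathcal N$. This gives

$$\Psi(k)\ge pkm+q\Psi(k-1).$$

The function $\alpha_1(k)=\mathbb E(k-Y)_+$ satisfies $\alpha_1(k)=pk+q\alpha_1(k-1)$. By induction,

$$\Psi(k)\ge m\,\alpha_1(k).\tag{7}$$

Second, let $b$ indicate the arcs from $\mathcal N$ to $\mathcal P$, and let $X$ contain the arcs within $\mathcal N$. Then $F_1$ and $F_2$ have means $\Omega(k)$ and $\Psi(k)$. To bound $F_0$, take a maximum flow that uses each edge in one direction only. Every route crosses from $\mathcal P$ to $\mathcal N$ once more than it crosses back. The total backward flow is therefore at most $(\mathrm{cut}-M)/2$. Hence

$$\Omega(k)\ge p\,(km-\Delta/2)+q\Psi(k).\tag{8}$$

Third, fix $T$ and use the mirror version. Among the arcs with head outside $T$, let $b$ indicate those with tail in $\mathcal N$, and let $X$ contain those with tail in $\mathcal P$. A route pays $(|r|-2)_+$ in $F_1$ and $|r|-1$ in $F_2$. By (5),

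$$\mathbb E\Phi(k+1)-p^2\,\mathrm{cut}\ge p\,\Omega(k)+q\,\mathbb E\Phi(k).\tag{9}$$

Combining (7)–(9),

$$\mathbb E\Phi(k+1)\ge p^2(k+1)m+\tfrac12p^2\Delta+pq\,m\,\alpha_1(k)+q\,\mathbb E\Phi(k).$$

On the other hand, $\alpha_2(k)=\mathbb E(k-Y-Y')_+$ satisfies

$$\alpha_2(k+1)=p\,\alpha_1(k+1)+q\,\alpha_2(k)=p^2(k+1)+pq\,\alpha_1(k)+q\,\alpha_2(k).$$

Subtracting $m$ times this identity gives (6). The remaining claims follow by induction, since $\delta(0)=0$ and $\delta$ is affine between integers. ■

### 3.2 How Tight Is the SDP Relaxation of the Cut?

**Theorem 5** *Let $p\le1/2$. For every graph and every pair of classes,*

$$\mathbb EC_{\rm sdp}\ge\gamma(p)\,\mathbb EM,$$

*and no larger constant is valid. For $p>1/2$, the best constant lies between $\gamma(p)-p^2q/6$ and $\gamma(p)$.*

**Proof** Section 2.1 gives the upper bounds on the constant. For the lower bounds, put $g''(k)=g(k)-2g(k+1)+g(k+2)$. Since $g$ tends to zero and is eventually convex, $g(\ell)=\sum_{k\ge1}g''(k)(k+1-\ell)_+$. Proposition 2 and (4) give

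$$\mathbb EC_{\rm sdp}-m\,\mathbb Eg(L)\ge\sum_{k\ge1}g''(k)\,\delta(k).\tag{10}$$

The first four values of $g$ are $1,\ 1,\ 3/4,\ 2-\sqrt2$. So $g''(1)=-1/4$, while the other $g''(k)$ are nonnegative and sum to $1/4$. For $p\le1/2$ we have $\delta(k)\ge\delta(1)$, and the right side of (10) is nonnegative.

For $p>1/2$, repeat the argument with $g(2)$ lowered to $11/12$. This lowers $\mathbb Eg(L)$ by $p^2q/6$. Now $g''(1)=-1/12$ and $g''(2)=17/12-\sqrt2>0$, and the terms with $k\ge2$ sum to $1/6$. The bound $\delta(k)\ge\delta(1)/2$ from (6) completes the proof. ■

## 4. Bounds for the Normalized Cut

### 4.1 Well-Separated Classes

When the classes are separated by a small cut, random labels essentially determine the denominator of the NCut cost. This is close in spirit to the sample bounds of Blum et al. (2004), and it lets us carry over the constant exactly.

**Theorem 6** *Fix $p\le1/2$. Take a sequence of connected unweighted graphs with $n\to\infty$ and degrees at most a constant $B$. Suppose that $\mu(\mathcal P)\to\beta\in(0,1)$ and $\mathrm{cut}=o(n)$. Then*

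$$\liminf\frac{\mathbb E\,\mathrm{SDP}}{\mathbb E\,\mathrm{OPT}}\ge\gamma(p).$$

*For paths divided in the middle, the ratio converges to $\gamma(p)$.*

**Proof** Identify $z$ with $(z_ie)$. By comparison with $y$, and because $\mathrm{Var}\le1$, the minimizers defining $M$, $C_{\rm sdp}$, OPT and SDP all have energy $O(\mathrm{cut})=o(n)$.

Let $b_t$ be the fraction of points whose ball of radius $t$ meets both classes or misses $R$. For fixed $t$, we have $\mathbb Eb_t\le q^t+o(1)$. Every other point is within $t$ steps of a labeled point of its own class. Cauchy–Schwarz along these steps gives, for every feasible $v$,

$$\frac1n\sum_i\|v_i-y_ie\|^2\le4b_t+\frac{tB^{t+1}}n\,\mathcal E(v).$$

Let $t\to\infty$ slowly. Since $\mu_i\le B/n$, all four minimizers have variance $4\beta(1-\beta)+o(1)$ on an event of probability $1-o(1)$. On that event,

$$\mathrm{SDP}=\frac{(1+o(1))\,C_{\rm sdp}}{s\beta(1-\beta)},\qquad\mathrm{OPT}=\frac{(1+o(1))\,M}{s\beta(1-\beta)}.$$

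The complement contributes $o(\mathrm{cut}/s)$ to the expectation of either side. This is negligible, as $m\ge\mathbb EC_{\rm sdp}\ge p^2\,\mathrm{cut}$. Now apply Theorem 5 and Section 2.1. ■

### 4.2 Arbitrary Graphs and Classes

In general, the relaxation can also gain by increasing the variance. We control this with two estimates on electrical flows.

Let $R\ne\emptyset$. For $j\notin R$, let $u_j(i)$ be the probability that the random walk from $i$ reaches $j$ before $R$. Put

$$\kappa_j=\sum_lw_{jl}\big(1-u_j(l)\big)=\mathcal E(u_j),\qquad K_i=\sum_{j\notin R}u_j(i).$$

Set $K_i=0$ if $R=\emptyset$. The second claim below expresses the familiar fact that random terminals stop a walk after few distinct points, used for instance by Gao et al. (2021).

**Lemma 7** *If $R\neq\emptyset$ and $x$ vanishes on $R$, then $\mathrm{TV}(x)\le\sum_{i\notin R}K_i\|(\mathcal Lx)_i\|$. Moreover, $\mathbb E\exp(pK_i/2)\le2$ for every $i$.*

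**Proof** The Green function $G_i=u_i/\kappa_i$ satisfies $G_i(j)=G_j(i)$, and $x=\sum_{i\notin R}G_i\,(\mathcal Lx)_i$. The maximum principle gives $G_i\ge G_i(j)u_j$. Counting each edge at its higher end,

$$\mathrm{TV}(G_i)=\sum_{j\notin R}\sum_lw_{jl}\big(G_i(j)-G_i(l)\big)_+\le\sum_{j\notin R}G_i(j)\kappa_j=K_i.$$

The triangle inequality proves the first claim.

Next, run a walk from $i$ independently of $R$. Let $K$ count the distinct points visited before the first labeled one. Then $\mathbb P(K\ge t)\le q^t$ and $K_i\le\mathbb E[K\mid R]$. By Jensen's inequality,

$$\mathbb E\exp(pK_i/2)\le\mathbb Eq^{-K/2}\le\frac p{1-\sqrt q}\le2.\qquad■$$

Let $h$ be the function that equals $0$ on $S$, equals $1$ on $T$, and is harmonic elsewhere. Put $\Lambda=\mathrm{TV}(h)/\mathcal E(h)$ if $\nu>0$, and $\Lambda=0$ otherwise. This is the average length of the electrical flow between $S$ and $T$.

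**Lemma 8** $\ \mathbb E\Lambda\le(2-p)/p$.

**Proof** Suppose $\nu>0$. The total current is $C(R)=\mathcal E(h)$. Let $J_j$ be the current passing through $j\notin R$. Then $\mathrm{TV}(h)=C+\sum_{j\notin R}J_j$. Also $J_j\le C$, because the flow is acyclic.

The maximum principle gives $h\ge h_ju_j$ and $1-h\ge(1-h_j)u_j$. Hence

$$J_j\le h_j\sum_{l:h_l<h_j}w_{jl}(1-u_j(l)),\qquad J_j\le(1-h_j)\sum_{l:h_l>h_j}w_{jl}(1-u_j(l)).$$

Adding these with weights $1-h_j$ and $h_j$ yields $J_j\le\kappa_jh_j(1-h_j)$.

Revealing the label of $j$ changes $h$ by $\pm\varepsilon u_j$, with $\varepsilon\in\{h_j,1-h_j\}$. The energy rises by $\kappa_j\varepsilon^2$, and the net current at $j$ becomes $I_j(R\cup\{j\})=\kappa_j\varepsilon$ in absolute value. Therefore

$$\frac{J_j}{C}\le\frac{J_j+\kappa_j\varepsilon^2}{C+\kappa_j\varepsilon^2}\le\frac{I_j(R\cup\{j\})}{C(R\cup\{j\})}.$$

Since $\sum_{j\in R}I_j(R)=2C(R)$, identity (2) gives $\mathbb E\Lambda\le1+2q/p$. ■

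**Theorem 9** *For every graph, every pair of classes and every $p$, there is a function $Z\ge0$ of the training set with $\mathbb EZ\le1+\ln2$ such that, whenever $\nu>0$,*

$$\mathrm{SDP}\le\mathrm{OPT}\le\frac{4\pi}p\Big(Z+\ln\frac1\nu\Big)\,\mathrm{SDP}.$$

**Proof** We relax further, to $\|v_i\|\le1$. Since $\mathrm{Var}(v)\ge4\nu$, the ratio $\mathcal E(v)/(s\,\mathrm{Var}(v))$ attains a minimum $\lambda\le\mathrm{SDP}$ at some $v$. For $i\notin R$, the Karush–Kuhn–Tucker conditions read

$$(\mathcal Lv)_i+\zeta_iv_i=\lambda d_i(v_i-\bar v),\qquad\zeta_i\ge0.$$

Here $\zeta_i=0$ unless $\|v_i\|=1$, in which case $\langle(\mathcal Lv)_i,v_i\rangle\ge0$. Thus $\|(\mathcal Lv)_i\|\le\lambda d_i\|v_i-\bar v\|$.

Put $t=\sum_i\mu_i\|v_i-\bar v\|$, so that $t\ge\mathrm{Var}(v)/2\ge2\nu$. The harmonic extension $H=(1-2h)e$ of the labels satisfies $\mathcal E(H)\le\mathcal E(v)$. Hence

$$\mathrm{TV}(H)=\tfrac12\Lambda\,\mathcal E(H)\le\lambda st\,\Lambda.$$

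Let $W=\sum_i\mu_i\exp(pK_i/2)$. Apply Lemma 7, and then Jensen's inequality with weights $\mu_i\|v_i-\bar v\|/t$:

$$\mathrm{TV}(v-H)\le\lambda s\sum_i\mu_i\|v_i-\bar v\|K_i\le\lambda st\,\frac2p\ln\frac{2W}t\le\lambda st\,\frac2p\ln\frac W\nu.$$

To round $v$, map the ball to the sphere by $x\mapsto(2x,\,1-\|x\|^2)/(1+\|x\|^2)$. This keeps $\pm e$ antipodal. It multiplies the distance between $x$ and $x'$ by

$$2\big((1+\|x\|^2)(1+\|x'\|^2)\big)^{-1/2}\in[1,2].$$

Cut by a random hyperplane (Goemans and Williamson, 1995), oriented to respect the labels. Points $i$ and $j$ are separated with probability between $\|v_i-v_j\|/\pi$ and $\|v_i-v_j\|$. The resulting $z$ has expected energy at most $4\,\mathrm{TV}(v)$ and expected variance at least $2t/\pi$. Some outcome therefore shows that

$$\mathrm{OPT}\le\frac{2\pi\,\mathrm{TV}(v)}{st}\le2\pi\lambda\Big(\Lambda+\frac2p\ln\frac W\nu\Big).$$

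Take $Z=p\Lambda/2+\ln W$, and bound its mean by Lemmas 7 and 8. ■

### 4.3 Discussion

If the labeled volumes are close to their means, then $\nu\approx p^2\mu(\mathcal P)\mu(\mathcal N)$. At a fixed label rate and class balance, Theorem 9 thus bounds the gap independently of $n$, without triangle inequalities.

Two questions remain: is the logarithm needed, and would a spectral relaxation do as well? By the latter we mean the minimum SPEC of $\mathcal E(x)/(s\,\mathrm{Var}(x))$ over nonconstant $x\in\mathbb R^n$ that agree on $R$ with a real multiple of $y$, in the manner of De Bie et al. (2004).

**Proposition 10** *There is an absolute constant $c>0$ with the following property. For fixed $p\le1/2$, on the unweighted path with $n\to\infty$ points, both statements hold with probability tending to one.*

*(a) If the classes alternate, then $\nu=p^2/4+o(1)$ and $\mathrm{OPT}\ge c\,(\ln n)^2\,\mathrm{SPEC}$.*

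*(b) If $\mathcal P$ consists of the odd points up to $\sqrt n$, then $\mathrm{OPT}\ge(c/p)\ln(1/\nu)\,\mathrm{SDP}$.*

**Proof** Divide the points beyond $\sqrt n$ into blocks of length $\ell=\lfloor\ln n/(4\ln(1/q))\rfloor=\Theta(\ln n/p)$. With high probability, at least $b=\lfloor n^{3/4}/(2\ell)\rfloor$ blocks are unlabeled.

(a) By the law of large numbers, $\nu=p^2/4+o(1)$ and $(1+o(1))p^2n$ edges join $S$ to $T$. So $\mathrm{OPT}\ge p^2$. A tent function on one unlabeled block gives $\mathrm{SPEC}=O(\ell^{-2})$.

(b) With high probability, $\ln(1/\nu)=(\frac12+o(1))\ln n$, and every interval of $\lceil8\ln n/p\rceil$ points meets $T$. A feasible $z$ that cuts $j$ edges then has at most $j$ positive runs, each of length $O(\ln n/p)$. So $\mathrm{OPT}=\Omega(p/\ln n)$.

For the SDP, let $v$ wind once around a great circle through $-e$ on each of $b$ unlabeled blocks, and put $v_i=y_ie$ elsewhere. Then $\mathcal E(v)=O(\sqrt n+b/\ell)$ and $s\,\mathrm{Var}(v)=\Omega(b\ell)$. Hence $\mathrm{SDP}=O(\ell^{-2})$. ■

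Without labels, the SDP and spectral relaxations have the same value (De Bie and Cristianini, 2006, Theorem 6). Theorem 9 and part (a) show that a fixed rate of random labels can separate them by an unbounded factor.

## 5. Implications Beyond the SDP Relaxation

Theorem 4 concerns flows only, so it applies to other relaxations too. Let $\psi$ be continuous, convex and nondecreasing on $[0,1]$, with $\psi(0)=0$. Define

$$C_\psi=\min\Big\{\sum_{i<j}w_{ij}\psi(|f_i-f_j|):\ f\in[0,1]^n,\ f=0\text{ on }S,\ f=1\text{ on }T\Big\}.$$

This covers label propagation, all power penalties of exponent at least one, and the Huber penalty.

**Theorem 11** *For every graph, every pair of classes, every such $\psi$ and every $p\in(0,1)$,*

$$\mathbb EC_\psi\ge\mathbb E\big[L\,\psi(1/L)\big]\;\mathbb EM.$$

*The constant is best possible.*

**Proof** Write $\psi(t)=\int_{[0,1)}(t-u)_+\,\tau(du)$ with $\tau$ a nonnegative measure. Along a route $r$, the terms $(f_j-f_i-u)_+$ sum to at least $1-u|r|$. By (4),

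$$\sum_{i<j}w_{ij}(|f_i-f_j|-u)_+\ge\sum_\ell a_\ell(1-u\ell)_+.$$

The right side has mean at least $m\,\mathbb E(1-uL)_+$. For $u>0$ this is the inequality $\delta(1/u-1)\ge0$, and for $u=0$ it is an equality. Integrating against $\tau$ proves the bound. On the path of Section 2.1, a distance $\ell$ between $S$ and $T$ gives $C_\psi=\ell\psi(1/\ell)$, which proves sharpness. ■

**Label propagation** For $\psi(t)=t^2$ the constant is $\mathbb E[1/L]=p$. Thus, in every network,

$$p\;\mathbb E[\text{minimum cut}]\le\mathbb E[\text{effective conductance}]\le\mathbb E[\text{minimum cut}],$$

with both quantities taken between $S$ and $T$. Thresholding $h$ gives $M\le\mathrm{TV}(h)$, so Lemma 8 also bounds the expected ratio $M/\mathcal E(h)$, taken as zero when $\nu=0$, by $(2-p)/p$. This equals $\mathbb EL$, so it is sharp as well.

Table 2 compares the two relaxations of the cut.

| Label rate $p$ | $1/2$ | $1/10$ | $p\to0$ |
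|---|---|---|---|
| Immediate bound, $1/p^2$ | 4 | 100 | $1/p^2$ |
| Label propagation, exact | 2 | 10 | $1/p$ |
| SDP, exact | $\approx1.27$ | $\approx4.5$ | $\sim4/(\pi^2p)$ |

Table 2: Worst-case ratio of the expected minimum cut to the expected relaxed value.

## 6. Conclusions

Random labels make the transductive SDP tight up to a factor that depends on the label rate and the labeled volumes, and not on the size of the graph. For the cut cost the path is the worst case, for all convex penalties at all label rates, and for the SDP when $p\le1/2$.

Two questions are left open. For $p>1/2$ we determine the SDP constant only to within $p^2q/6<0.025$, and we expect it to be $\gamma(p)$. Also, Theorem 9 bounds the gap of the SDP by rounding a weaker relaxation. We do not know whether hyperplane rounding of the SDP solution itself achieves that bound.

## Appendix A. Proof of Lemma 3

The proof uses a maximum principle, of the kind familiar from the comparative statics of network flows (Granot and Veinott, 1985). We first smooth (3), so that potentials determine flows.

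**Smoothing** Fix $\eta\in(0,1)$. The constants in $O(\cdot)$ may depend on the graph, but not on $\eta$. Let $\rho(t)=\int_0^t\min\{1,u_+/\eta^2\}\,du$. This function is convex and continuously differentiable, and it is within $\eta^2$ of $t_+$. Define

$$J_c(f)=\sum_{(i,j)}w_{ij}\,\rho(f_j-f_i-c_{ij}).$$

Let $V(T,c)$ be the minimum of $J_c$ over the potentials admissible for $T$. Then $V(T,c)=F(k,c)+O(\eta^2)$.

For each pair $(T,c)$, fix a minimizer $f$ with the smallest coordinate sum. Call $\varphi_{ij}=w_{ij}\rho'(f_j-f_i-c_{ij})\ge0$ its flow. Joint convexity in $(f,c)$ and first-order optimality of $f$ give, for all tolls $c'$,

$$V(T,c')\ge V(T,c)-\sum_{(i,j)}\varphi_{ij}(c'_{ij}-c_{ij}).\tag{11}$$

For $U\subseteq\mathcal N$, obtain $c^U$ from $b$ by adding $1$ on the arcs of $X$ with head in $U$, and $\eta$ on the other arcs of $X$. For $v\in T$, let $I_v(T)$ be the flow of the pair $(T,c^{\mathcal N\setminus T})$ on the arcs of $X$ entering $v$.

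**Comparison** Let $U$ be a proper subset of $\mathcal N\setminus T$, and let $f,\varphi$ belong to $(T,c^U)$. Choose $v\in\mathcal N\setminus(T\cup U)$ with $f_v$ smallest, and put $T'=T\cup\{v\}$. We claim that

$$\sum_{i:(i,v)\in X}\varphi_{iv}\le I_v(T').\tag{12}$$

Write $c=c^U$ and $c'=c^{\mathcal N\setminus T'}$, and let $f'$ belong to $(T',c')$. We have $c'\ge c$. By the choice of $v$, equality holds on every arc whose head is $v$ or has $f$-value below $f_v$.

We show that $f'-f\le k-f_v$ everywhere. Suppose not, and let $Q$ be the set where $f'-f$ is largest. On $Q$ we have $f<f_v$ and $f'>0$, so $Q$ avoids $S\cup T'$. Raising $f$ slightly on $Q$ is admissible. Hence the derivative of $J_c$ at $f$ in the direction $1_Q$ is nonnegative. This derivative is the flow entering $Q$ minus the flow leaving $Q$.

For small $t\ge0$, the potential $f'-t1_Q$ is admissible for $T'$. Compare it with $f$.

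- On arcs entering $Q$, its increments are larger and the tolls are equal.
- On arcs leaving $Q$, its increments are smaller and the tolls are no smaller.

Since $\rho'$ is nondecreasing, the derivative of $J_{c'}$ at $f'-t1_Q$ in the direction $1_Q$ is nonnegative for all small $t\ge0$. Therefore $J_{c'}(f'-t1_Q)\le J_{c'}(f')$. This contradicts the minimality of the coordinate sum of $f'$.

It follows that $f'_v-f'_i=k-f'_i\ge f_v-f_i$ for all $i$. The tolls on arcs entering $v$ agree, so (12) holds.

**Summation** By (11) and (12),

$$V(T,c^U)-V(T,c^{U\cup\{v\}})\le I_v(T\cup\{v\}).$$

Start from $U=\emptyset$, and add points by this rule until $U=\mathcal N\setminus T$. The left sides telescope, and we obtain

$$F_0-F_1\le\sum_{v\in\mathcal N\setminus T}I_v(T\cup\{v\})+O(\eta).\tag{13}$$

Next, apply (11) with $c=c^{\mathcal N\setminus T}$ and $c'=c-\eta1_{X_T}$. Here $V(T,c')=F_1+O(\eta^2)$, while Lemma 1 gives $V(T,c)=(1-\eta)F_1+\eta F_2+O(\eta^2)$. Dividing by $\eta$,

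$$\sum_{v\in T}I_v(T)\le F_1-F_2+O(\eta).\tag{14}$$

Take expectations in (13) and (14), and link them by (2). As $\eta\to0$, we get

$$p\,\mathbb E(F_0-F_1)\le q\,\mathbb E(F_1-F_2),$$

which is the assertion. ■
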